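# Weighted reduced rank regression with many responses: minimax risk and a conditional computational threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study reduced rank regression with $r$ responses, a fixed design of rank $q$ and a coefficient matrix of rank at most $d$. The errors are independent and Gaussian. Their variances are known but otherwise arbitrary, the largest being at most $\kappa$ times the smallest. We show that the minimax prediction risk is asymptotically equal to an explicit weighted least squares quantity when $r\gg \kappa q\log(2\kappa qr)$. We then construct an estimator that uses polynomially many arithmetic operations and attains this risk, with the exact constant, when $r\gg\kappa^2qd^3\log^4(2qr)$. If pseudorandom functions of logarithmic depth exist, the square on $\kappa$ is necessary: for $\kappa=r^\alpha$ with $\alpha>1/2$, there are models with two noise levels in which every estimator computed by circuits of polynomial size loses a power of $r$. Under this assumption, and up to factors polynomial in $q$ and $\log r$, the worst-case exponent is exactly $\min\{\alpha-1/2,\ \alpha/2,\ 1\}$.

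**MSC2020 subject classifications:** Primary 62H12, 62C20; secondary 68Q17.

**Keywords and phrases:** Reduced rank regression, heteroscedasticity, weighted least squares, minimax risk, statistical–computational gap.

## 1. Introduction

A multivariate linear regression with $n$ observations, $p$ predictors and $r$ responses has the form

$$Y=XB+\varepsilon. \tag{1}$$

Here $X\in\mathbb R^{n\times p}$ is a fixed matrix of rank $q$, and $B\in\mathbb R^{p\times r}$ has rank at most $d$, where $1\le d\le q$. The errors $\varepsilon_{ij}\sim N(0,\sigma_{ij}^2)$ are independent. Throughout, their variances are positive and known, and $\kappa$ is a number such that $\max\sigma_{ij}^2\le\kappa\min\sigma_{ij}^2$. We ask how large the minimax prediction risk

$$R_d=\inf_{\hat B}\ \sup_{\operatorname{rank}(B)\le d}E\|X\hat B-XB\|_F^2$$

is, and whether it can be attained in polynomial time.

### 1.1. Existing work

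For equal variances, both questions are settled up to constants. The least squares estimator of rank $d$ comes from one singular value decomposition [20], and its risk has the minimax order $\sigma^2d(q+r)$; see Bunea et al. [3] and Giraud [8].

Guo et al. [10] gave each error its own variance and bounded the risk of unweighted estimators built from projections of $X$. They closed by proposing a weighted version of the model. That proposal is our starting point. Its difficulty is that every response needs different weights. Their transformed coefficient matrix places the columns of $B$ in separate blocks, so its rank no longer reflects the rank of $B$.

Related work on matrix denoising removes the bias that unequal variances cause in principal components [23], or finds optimal procedures for structured variances. The structures include variances depending on one index [16], products of row and column effects [24], and limiting variance profiles combined with a prior on the signal [9]. For entrywise weights, Kukush and Van Huffel [13] proved consistency of weighted total least squares in fixed dimension.

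Weighted low-rank approximation is NP-hard [7]; see also Razenshteyn et al. [19]. This does not imply that estimation is hard. An estimator need not optimize the likelihood or have low rank, and it only has to work on data generated by (1). Gaps between statistical and computational rates are known under sparsity constraints [2, 25]. We know of no such result for (1), and of no formula for its minimax risk under general variances.

### 1.2. Main contributions of this work

Let $A$ denote the risk of weighted least squares when the column space of $XB$ is known, and let the largest noise variance be one. We prove three results.

First, for every design and every array of variances, an exhaustive search has risk nearly $A$ plus a term of order $dq\log(2\kappa qr)$. This identifies $R_d$, including its constant, when $r\gg\kappa q\log(2\kappa qr)$.

Second, an estimator using polynomially many arithmetic operations has risk nearly $A$ plus a term of order $d^4q\min\{\kappa,\sqrt{\kappa A}\}$, up to logarithms. This also holds for every design and every array of variances. No condition is placed on the size, singular values or coherence of $B$.

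Third, if pseudorandom functions of logarithmic depth exist, the term $\min\{\kappa,\sqrt{\kappa A}\}$ cannot be avoided, up to factors polynomial in $q$. Ignoring such factors and logarithms, $\kappa$ responses suffice to match the estimator that knows the column space, whereas efficient estimators need $\kappa^2$ responses in the worst case. Thus unequal variances alone create a statistical–computational gap in reduced rank regression.

Several tools are borrowed: splitting a Gaussian observation into independent copies [18], instrumental variables [6], limited translation [5], and counting the doublings of a determinant [14]. Cryptographic lower bounds for learning are classical [12], and our construction uses Barrington's theorem [1]. The main new obstacle in the lower bound is to keep the minimax risk small over all matrices of rank $d$, including those unrelated to the pseudorandom function. We meet it with a real, quantitative variant of a subspace design [11].

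### 1.3. Notation

The Euclidean, Frobenius and spectral norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\preceq$ is the positive semidefinite order. A subspace and a matrix containing an orthonormal basis of it are denoted by the same letter. The orthogonal projection onto $U$ is $P_U$, and $P_U^\perp=I-P_U$. The letter $C$ denotes an absolute constant whose value may change.

## 2. Reduced rank regression with entrywise weights

Let $\Gamma\in\mathbb R^{n\times q}$ be an orthonormal basis of the column space of $X$. Let $Y_j$ be the $j$th column of $Y$, and put

$$D_j=\operatorname{diag}(\sigma_{1j}^2,\dots,\sigma_{nj}^2),\qquad \Sigma_j=(\Gamma^\top D_j^{-1}\Gamma)^{-1},\qquad y_j=\Sigma_j\Gamma^\top D_j^{-1}Y_j .$$

The vectors $y_j\sim N(\theta_j,\Sigma_j)$ are independent and sufficient, and $\Theta=(\theta_1,\dots,\theta_r)=\Gamma^\top XB$ ranges over all $q\times r$ matrices of rank at most $d$. An estimator $\hat\Theta$ gives $\hat B=X^+\Gamma\hat\Theta$, for which $\|X\hat B-XB\|_F=\|\hat\Theta-\Theta\|_F$. With $\sigma^2=\max_j\|\Sigma_j\|_2$, we have

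$$\kappa^{-1}\sigma^2I\preceq\Sigma_j\preceq\sigma^2I. \tag{2}$$

Suppose the columns of $\Theta$ are known to lie in a $d$-dimensional subspace $U$. Weighted least squares then estimates $\theta_j$ by $\Pi_{U,j}y_j$, where $\Pi_{U,j}=U(U^\top\Sigma_j^{-1}U)^{-1}U^\top\Sigma_j^{-1}$. Its total risk is

$$A(U)=\sum_{j=1}^ra_j(U),\qquad a_j(U)=\operatorname{tr}\{(U^\top\Sigma_j^{-1}U)^{-1}\}. \tag{3}$$

Let $A_d$ be the maximum of $A(U)$ over all $d$-dimensional subspaces.

**Proposition 2.1.** *We have $R_d\ge\max\{A_d,\sigma^2\}$ and $d\sigma^2/\kappa\le a_j(U)\le d\sigma^2$.*

The bounds on $a_j(U)$ follow from (2). For the first claim, restrict $\Theta$ to matrices with columns in $U$, or to matrices supported on one column. Each is a linear Gaussian model, whose minimax risk is the trace of the covariance of its weighted least squares estimator.

### 2.1. Reduced rank regression with exhaustive search

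When computation is unrestricted, the cost of not knowing $U$ grows only logarithmically in $r$ and $\kappa$.

**Theorem 2.1.** *For every $\delta\in(0,1]$, there is an estimator $\tilde B$ such that, whenever the columns of $\Theta$ lie in a $d$-dimensional subspace $U$,*

$$E\|X\tilde B-XB\|_F^2\le(1+C\delta)A(U)+C\delta^{-2}\sigma^2dq\log(2\kappa qr). \tag{4}$$

The estimator compares as many as $(2\kappa qr)^{Cdq}$ subspaces.

### 2.2. Reduced rank regression with iterated instruments

We now learn a matrix $\Omega$ that serves as a prior covariance for the columns of $\Theta$. The linear estimator $\Omega(\Omega+\Sigma_j)^{-1}y_j$ has bias $-H_j\theta_j$, where $H_j=\Sigma_j(\Sigma_j+\Omega)^{-1}$. Its variance along $U$ is at most about $a_j(U)$, provided that $\Omega$ is small on the complement of $U$. If the total bias is large, the residuals supply instruments that are correlated with the signal. These let us enlarge $\Omega$ substantially along $U$ and very little elsewhere.

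Call a random matrix an *$s$-copy* if its columns are independent $N(\theta_j,s\Sigma_j)$ vectors. Lemma 1 shows how to split the data into independent copies.

**Definition 2.1.** Rescale so that $\sigma=1$. For $\delta\in(0,1]$ and a sufficiently large absolute constant $C_0$, set

$$\ell=\log(eqr/\delta),\qquad T=\lceil C_0d\ell\rceil,\qquad s=(2T+3)(1+\delta)/\delta,$$

$$\tau^2=512sq,\qquad \rho=8(T+1)s\{q+\log(r(T+1))\},\qquad\gamma=\delta^2/(\kappa\rho).$$

Let $\psi$ be the Euclidean projection onto the centered ball of radius $\tau$ in $\mathbb R^q$. Split the data into a $(1+\delta)$-copy $Z^*$ and $s$-copies $Z_0,Z_0',\dots,Z_T,Z_T',Z^\circ$, all independent. Their columns are written in lower case.

1. Put $\Phi_0=(I+Z_0Z_0^\top)^{-1/2}Z_0$, $M_0=Z_0'\Phi_0^\top$ and $\Omega_1=\gamma(\rho I+M_0M_0^\top)$.
2. For $t=1,\dots,T$, let $H_{tj}=\Sigma_j(\Sigma_j+\Omega_t)^{-1}$, and let $\Psi_t$ have columns $\Omega_t^{1/2}H_{tj}^\top\psi(H_{tj}z_{tj})$. Put
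$$\Phi_t=\Psi_t/\|\Psi_t\|_2,\qquad M_t=Z_t'\Phi_t^\top,\qquad\Omega_{t+1}=\Omega_t+\gamma M_tM_t^\top .$$
3. For $t=1,\dots,T$, let $\hat\Theta_t$ be a best approximation of rank at most $d$ to the matrix with columns $z_j^*-\psi(H_{tj}z_j^*)$.
4. Let $\hat\Theta$ be the $\hat\Theta_t$ closest to $Z^\circ$ in Frobenius norm, and put $\hat B=X^+\Gamma\hat\Theta$.

After the reduction to $(y_j,\Sigma_j)$, this takes $O(Trq^3)$ operations. We use real arithmetic, with Gaussian draws and the usual operation counts for matrix decompositions.

**Theorem 2.2.** *Whenever the columns of $\Theta$ lie in a $d$-dimensional subspace $U$, the estimator in Definition 2.1 satisfies*

$$E\|X\hat B-XB\|_F^2\le(1+C\delta)A(U)+C\delta^{-7}(d\ell)^4q\,\min\Big\{\kappa\sigma^2,\ \sigma\sqrt{\kappa A(U)}\Big\}. \tag{5}$$

**Corollary 2.3.** *Consider any sequence of models (1). If $\kappa q\log(2\kappa qr)/r\to0$, then $R_d/A_d\to1$. If $\kappa^2qd^3\log^4(2qr)/r\to0$ and $\delta\to0$ slowly enough, then the maximum risk of $\hat B$ is $(1+o(1))R_d$.*

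**Remark 1.** The rank need not be known. One may split off a further copy, compute the estimators for $d=1,\dots,q$, and choose among them by Lemma 2. This changes only the constants in (4) and (5).

### 2.3. Reduced rank regression with bounded computation

The lower bound rests on the following standard assumption.

**Assumption 1.** There is a constant $c_0$ with the following property. For every large $N$, there are a random key $w\in\{-1,1\}^N$ and functions $f_1,f_2,\dots$ from $\{-1,1\}^N$ to $\{-1,1\}$, each computed by a Boolean circuit of fan-in two and depth at most $c_0\log N$. For every fixed $a$, every sequence of circuits of size polynomial in $N$ has advantage $o(1)$ in distinguishing $(f_j(w))_{j\le N^a}$ from independent uniform signs.

This holds if there are pseudorandom functions in $\mathrm{NC}^1$. By Naor and Reingold [17], it is enough that factoring Blum integers, or the decisional Diffie–Hellman problem, be hard on average for circuits of polynomial size.

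Call a sequence of estimators *efficient* if it is computed by randomized Boolean circuits of size polynomial in $n+p+r$, which read the entries of $Y$ to polynomially many bits. The circuits may depend arbitrarily on $X$, $d$ and the variances. Their output may have any rank.

**Theorem 2.4.** *Under Assumption 1, there is a constant $c_1$, depending only on $c_0$, such that the following holds. Fix $a$, and let the integers $1\le m\le r\le N^a$ and the number $1\le\kappa\le N^a$ depend on $N$. For large $N$, there are models (1) with $n,p,d\le N^{c_1}$ and $\sigma_{ij}^2\in\{1,1/\kappa\}$ for which*

$$R_d\le N^{c_1}\Big(1+\frac{m^2+r}{\kappa}\Big), \tag{6}$$

*while every efficient sequence of estimators $\check B$ satisfies, for all large $N$,*

$$\sup_{\operatorname{rank}(B)\le d}E\|X\check B-XB\|_F^2\ge m/7. \tag{7}$$

The constant $c_1$ does not depend on $a$, so $N^{c_1}$ can be an arbitrarily small power of $r$. When $m^2\ge\max\{r,\kappa\}$, the risk in (7) is at least a constant times $N^{-c_1/2}\sqrt{\kappa R_d}$, which matches (5). The two bounds therefore determine the worst-case exponent.

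**Corollary 2.5.** *For $\alpha\ge0$, define*

$$\beta(\alpha)=\begin{cases}0,&\alpha\le1/2,\\ \alpha-1/2,&1/2\le\alpha\le1,\\ \alpha/2,&1\le\alpha\le2,\\ 1,&\alpha\ge2.\end{cases}$$

*(a) In every model (1) with $\kappa=r^\alpha$, some estimator using polynomially many arithmetic operations has maximum risk at most $Cqd^4\log^4(eqr)\,r^{\beta(\alpha)}R_d$.*

*(b) Under Assumption 1, for every $\eta>0$ there is a sequence of models with $r\to\infty$, $n,p\le r^\eta$ and $\kappa=r^\alpha$ in which every efficient sequence of estimators eventually has maximum risk at least $r^{\beta(\alpha)-\eta}R_d$.*

## 3. Illustrative example

Let $p=q=2$ and $d=1$, and let the $i$th row of $X$ be $x_i^\top=(\cos(\pi i/n),\sin(\pi i/n))$. Each response has variance $n^{-2}$ at one observation $i(j)$ and variance one at the others. Suppose that $i(j)$ takes each value equally often. Then $\kappa=n^2$ and

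$$\Sigma_j^{-1}=I+c_nx_{i(j)}x_{i(j)}^\top,\qquad c_n=2(n^2-1)/n .$$

For the line $U$ at angle $\phi$, comparison of the sum with an integral gives

$$A(U)=\frac rn\sum_{i=1}^n\frac1{1+c_n\cos^2(\phi-\pi i/n)}=r\big\{(1+c_n)^{-1/2}+O(1/n)\big\}.$$

Hence, if $n\to\infty$ and $r\gg n^4\log^4r$, the minimax risk is asymptotic to $r/\sqrt{2n}$, and $\hat B$ attains it.

A natural alternative is to fit each response by weighted least squares and then reduce the rank by an orthogonal projection. Even with the true line $U$, this has risk $\sum_jU^\top\Sigma_jU\ge r/2$. Using the weights in the rank reduction itself gains a factor of order $\sqrt n$.

## 4. Discussion

The results concern models with many responses. When $A_d$ is smaller than the remainder in (4), we obtain bounds on $R_d$ but not its order. The powers of $d$ and $\ell$ in (5) have not been optimized, and Corollary 2.5 does not determine the best dependence on $q$.

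The upper bounds use known Gaussian variances, and we have not analyzed rounding errors. The lower bound applies equally when the variances are unknown. Its designs are specially constructed and have growing rank, so it leaves open which designs admit efficient minimax estimation for $\kappa\gg\sqrt r$. It would also be useful to know whether a gap exists at a fixed rank.

## Appendix A: Some useful lemmas

We take $\sigma=1$ in Lemmas 1–5 and in the proofs of Theorems 2.1 and 2.2.

**Lemma 1.** *If $s_1,\dots,s_k>0$ and $\sum_i1/s_i=1$, the data can be randomized into independent $s_i$-copies, $i=1,\dots,k$.*

*Proof.* Draw independent $\xi_{ij}\sim N(0,s_i\Sigma_j)$ and put $z_{ij}=y_j+\xi_{ij}-\sum_l\xi_{lj}/s_l$. These vectors are jointly Gaussian with mean $\theta_j$. The covariance of $z_{ij}$ and $z_{lj}$ is $s_i\Sigma_j$ if $i=l$, and zero otherwise. □

**Lemma 2.** *Let a family of at most $k$ matrices be independent of an $s$-copy $Z$, and let $\hat F$ be its member closest to $Z$. Then, for $\delta\in(0,1]$,*

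$$E\|\hat F-\Theta\|_F^2\le(1+\delta)E\min_F\|F-\Theta\|_F^2+C\delta^{-1}s\log(2k).$$

*Proof.* Condition on the family, and let $F_0$ be its member closest to $\Theta$. Let $\zeta$ be the maximum of $|\langle Z-\Theta,F-F_0\rangle|/\|F-F_0\|_F$ over $F\ne F_0$. Then $E\zeta^2\le Cs\log(2k)$, and

$$\|\hat F-\Theta\|_F^2-\|F_0-\Theta\|_F^2\le2\zeta\|\hat F-F_0\|_F\le2\zeta(\|\hat F-\Theta\|_F+\|F_0-\Theta\|_F).$$

Thus $\|\hat F-\Theta\|_F\le\|F_0-\Theta\|_F+2\zeta$. Square and take expectations. □

**Lemma 3.** *(a) If $\Xi$ is a centered Gaussian $a\times b$ matrix with $\operatorname{Cov}(\operatorname{vec}\Xi)\preceq sI$, then $P\{\|\Xi\|_2>\sqrt s(\sqrt a+\sqrt b+x)\}\le e^{-x^2/2}$ for $x\ge0$.*

*(b) If $\phi_j\in\mathbb R^q$ are independent and $|\phi_j|\le\tau$, then*
$$E\Big\|\sum_j\phi_j\phi_j^\top\Big\|_2\le2\Big\|\sum_jE\phi_j\phi_j^\top\Big\|_2+\tau^2\log q .$$

*(c) If $F$ is a convex $1$-Lipschitz function of independent random vectors, each of norm at most $b$, then $P\{|F-\operatorname{med}F|>t\}\le4e^{-t^2/(16b^2)}$.*

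*Proof.* Part (a) follows from Anderson's inequality and Theorem II.13 of [4]. Part (b) follows from Theorem 5.1.1 of [22]. Part (c) is the usual consequence of the convex distance inequality [21]; see also Chapter 4 of [15]. □

**Lemma 4.** *Let $\Omega$ be positive definite, $H=\Sigma_j(\Sigma_j+\Omega)^{-1}$ and*
$$G=H\Omega H^\top+(I-H)\Sigma_j(I-H)^\top .$$
*Then $H\Sigma_jH^\top\preceq I$ and $G\preceq I$. If $\|P_U^\perp\Omega P_U^\perp\|_2\le2\delta^2/\kappa$ and $\delta\le1$, then also*

$$\operatorname{tr}(P_UGP_U)\le(1+2\delta^2)a_j(U),\qquad\|P_U^\perp GP_U^\perp\|_2\le2\delta^2/\kappa,\qquad\|G\|_2\le5a_j(U).$$

*Proof.* Put $K=(\Sigma_j+\Omega)^{-1}$. The inequalities $K\Sigma_jK\preceq K\preceq\Sigma_j^{-1}$ give the first claim. The matrix $G$ is the error covariance of the Bayes estimator under the prior $N(0,\Omega)$. Therefore, for every matrix $L$,

$$G\preceq L\Sigma_jL^\top+(I-L)\Omega(I-L)^\top .$$

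The choices $L=I$ and $L=0$ give $G\preceq I$ and the bound on $P_U^\perp GP_U^\perp$.

For $L=\Pi_{U,j}$, we have $P_U(I-L)=-LP_U^\perp$ and $\operatorname{tr}(L\Sigma_jL^\top)=a_j(U)$. By (2), $\|L\|_F^2\le\kappa a_j(U)$. This gives the trace bound. Finally, the norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, and $a_j(U)\ge1/\kappa$. □

**Lemma 5.** *Let $\zeta$ be a centered Gaussian vector in $\mathbb R^q$ with covariance at most $sI$, and let $\tau^2=512sq$. For $b\in\mathbb R^q$, put $x=\langle b,\psi(b+\zeta)\rangle$ and $\mu=Ex$. Then*

$$\min\{|b|^2,\tau^2\}\le4\mu,\qquad\operatorname{Var}x\le2s\mu+\mu^2/32,\qquad\|E\psi(b+\zeta)\psi(b+\zeta)^\top\|_2\le8\mu+2s .$$

*Proof.* Projection onto a convex set is a monotone map, so $g(u)=\langle b,\psi(ub+\zeta)\rangle$ is nondecreasing. By symmetry, $Eg(0)=0$. Put $u_0=\min\{1,\tau/(2|b|)\}$. On the event $|\zeta|\le\tau/2$, which has probability at least $1/2$, we have $g(u_0)-g(0)=u_0|b|^2$. Hence

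$$\mu\ge\tfrac12\min\{|b|^2,\tau|b|/2\}.$$

This proves the first claim and shows that $|b|^2\le2\mu+16\mu^2/\tau^2$. Since $\psi$ is $1$-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}x\le s|b|^2$, and the second claim follows. The third follows from $|\langle v,\psi(b+\zeta)\rangle|\le\min\{|b|,\tau\}+|\langle v,\zeta\rangle|$ for unit vectors $v$. □

The last two lemmas prepare the lower bound. From now on, *polynomially bounded* means at most $N^c$ for large $N$, where $c$ depends only on $c_0$.

Barrington's theorem [1] represents each $f_j$ as follows. There are a polynomially bounded length $L$, common to all $j$, indices $a_1,\dots,a_L\in\{1,\dots,N\}$, and $5\times5$ permutation matrices $Q_l^+,Q_l^-$ such that

$$g_0=e_1,\qquad g_l=\Big(\frac{1+w_{a_l}}2Q_l^++\frac{1-w_{a_l}}2Q_l^-\Big)g_{l-1},\qquad f_j(w)=g_{L,1}-g_{L,2}.$$

The indices and matrices depend on $j$, but not on $w$. Put $w_0=1$.

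Consider arrays $V_{l,i}(a,b)$ with $0\le l\le L$, $1\le i\le5$ and $0\le a,b\le N$. We view an array as a matrix $V$ with $k=5(L+1)(N+1)$ rows, indexed by $(l,i,a)$, and $N+1$ columns, indexed by $b$. Write $V_l(a,b)$ for the vector in $\mathbb R^5$ obtained by varying $i$. For $x\in\mathbb R$, let $\mathcal E_j(x,V)$ list the linear forms

$$\begin{aligned}
&V_{l,i}(a,b)-V_{l,i}(b,a)\quad(a<b),\qquad\qquad V_{l,i}(a,a)-V_{l,i}(0,0)\quad(a\ge1),\\
&V_l(0,0)-\tfrac12(Q_l^++Q_l^-)V_{l-1}(0,0)-\tfrac12(Q_l^+-Q_l^-)V_{l-1}(0,a_l)\quad(l\ge1),\\
&x-V_{L,1}(0,0)+V_{L,2}(0,0),\qquad\qquad V_0(0,0).
\end{aligned} \tag{8}$$

Let $V^{j,w}$ be the array with entries $g_{l,i}w_aw_b$. At $(x,V)=(f_j(w),V^{j,w})$, all the forms vanish except the last vector, which equals $e_1$. In particular, their values do not depend on $w$.

Let $\Delta(V)$ be the Frobenius distance from $V$ to the matrices of rank at most one.

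**Lemma 6.** *There is a polynomially bounded $K\ge1$ such that, for all $j$, $x$ and $V$,*

$$|x|+\|V\|_F\le K\{|\mathcal E_j(x,V)|+\Delta(V)\}.$$

*Proof.* The linear map $\mathcal E_j$ has polynomially bounded norm, so it suffices to treat $V$ of rank at most one. Write $V_{l,i}=v_{l,i}u^\top$ with a common unit vector $u$, and put $\epsilon=|\mathcal E_j(x,V)|$. The first family in (8) gives $v_{l,i}=t_{l,i}u+v_{l,i}'$ with $|v_{l,i}'|\le\epsilon$. The second then gives

$$|t_{l,i}|\,|u_a^2-u_0^2|\le3\epsilon\qquad\text{for every }a .$$

If $|u_a^2-u_0^2|>1/\{2L(N+1)\}$ for some $a$, then all $|t_{l,i}|\le6L(N+1)\epsilon$.

Otherwise $u_0^2\ge1/\{2(N+1)\}$, and $\omega_a=u_a/u_0$ satisfies $|\omega_a|\le1+1/L$ for every $a$. We have $V_{l-1}(0,a)=\omega_aV_{l-1}(0,0)$ and

$$\big\|\tfrac12(1+\omega_a)Q_l^++\tfrac12(1-\omega_a)Q_l^-\big\|_2\le1+1/L .$$

The third family in (8) yields $|V_l(0,0)|\le(1+1/L)|V_{l-1}(0,0)|+\epsilon$. Since $|V_0(0,0)|\le\epsilon$, we obtain $|V_l(0,0)|\le3(L+1)\epsilon$. Hence $|t_{l,i}|\le2(N+1)(3L+4)\epsilon$.

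In both cases, $\|V\|_F$ is at most a polynomially bounded multiple of $\epsilon$. Finally, $|x|\le\epsilon+2\|V\|_F$. □

For an integer $D$, draw independent uniform indices $h(1),\dots,h(D)\in\{1,\dots,k\}$ and independent uniform signs $\chi_1,\dots,\chi_D$. Let $\mathcal SV$ be the $D\times(N+1)$ matrix whose $i$th row is $\chi_i$ times row $h(i)$ of $V$. The next lemma says that a fixed subspace of dimension $D+1$ can contain $\mathcal SV$ only if $V$ is nearly of rank one.

**Lemma 7.** *There is a polynomially bounded $D\ge k$ with the following property. Fix a subspace $\mathcal U\subset\mathbb R^{D\times(N+1)}$ of dimension at most $D+1$. With probability at least $1-2^{-N}$, the map $h$ is onto and*

$$\operatorname{dist}(\mathcal SV,\mathcal U)\ge\frac{\Delta(V)}2-\frac{\|V\|_F}{4K}\qquad\text{for all }V. \tag{9}$$

*Proof.* Put $b=\sqrt{k/D}$ and $F(V)=\operatorname{dist}(b\mathcal SV,\mathcal U)$. Fix $V$ with $\|V\|_F=1$. The rows of $b\mathcal SV$ are independent and centered, have norm at most $b$, and have covariance $V^\top V/D$. Thus the covariance of the whole matrix has eigenvalues $\lambda_i^2/D$, each repeated $D$ times, where $\lambda_i$ are the singular values of $V$. Removing the largest $D+1$ eigenvalues gives

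$$EF(V)^2\ge(1-1/D)\Delta(V)^2\ge\Delta(V)^2/4 .$$

By Lemma 3(c), the median of $F(V)$ is at least $\Delta(V)/2-8b$. Put $t=1/(16K)$ and require $8b\le t$. Then $F(V)\ge\Delta(V)/2-2t$, except with probability at most $4\exp\{-t^2D/(16k)\}$.

The function $F$ is $\sqrt k$-Lipschitz in $V$, and $\Delta$ is $1$-Lipschitz. Take a net of the unit sphere with mesh $t/\sqrt k$ and at most $(48K\sqrt k)^{k(N+1)}$ points. If the preceding bound holds on the net, then $F(V)\ge\Delta(V)/2-4t$ on the sphere. This implies (9), since $b\le1$. The map $h$ fails to be onto with probability at most $ke^{-D/k}$. A sufficiently large polynomially bounded $D$ makes the total failure probability at most $2^{-N}$. □

## Appendix B: Proofs of main theorems and corollaries

### B.1. Proof of Theorem 2.1

*Proof.* Split the data into a $(1+\delta)$-copy $Z$ and a $(1+1/\delta)$-copy $Z'$. For a $d$-dimensional subspace $V$, let $F_V$ have columns $\Pi_{V,j}z_j$. Put $b=4qr$, and call $V$ admissible if $\|F_V-Z\|_F<b$.

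Scan a fixed dense sequence of subspaces. Retain $F_V$ when $V$ is admissible and $F_V$ is at distance more than one from all matrices already retained. Add $Z$ to this family, and select the member closest to $Z'$.

We first bound the size of the family. Let $V,V'$ be admissible, and put $J=P_V-P_{V'}$ and $e_j=z_j-\Pi_{V,j}z_j$. Then

$$\Pi_{V',j}z_j-\Pi_{V,j}z_j=\Pi_{V',j}e_j-(I-\Pi_{V',j})(z_j-e_j).$$

The projections here are orthogonal for the inner product defined by $\Sigma_j^{-1}$, and $e_j$ is orthogonal to $V$ in that inner product. By (2), the first term has Euclidean norm at most $\kappa\|J\|_2|e_j|$. Since $z_j-e_j\in V$, the second has norm at most $\sqrt\kappa|J(z_j-e_j)|$. With $W=(I+ZZ^\top)^{1/2}$, it follows that

$$\|F_V-F_{V'}\|_F\le3\kappa b\|JW\|_F .$$

Admissibility gives $\|P_V^\perp Z\|_F<b$, and likewise for $V'$. Hence $\|JW\|_F^2\le2d+4b^2\le9b^2$.

Fix one admissible $V_0$. For the retained $V$, the matrices $(P_V-P_{V_0})W$ have rank at most $2d$, norm at most $3b$, and mutual distances at least $1/(3\kappa b)$. Each can be written as $L_1L_2^\top$, where $L_1,L_2\in\mathbb R^{q\times2d}$, $\|L_1\|_2\le1$ and $\|L_2\|_F\le3b$. Volumetric nets for the two factors show that there are at most $(C\kappa b^2)^{4dq}$ of them.

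Now put $\omega=\sum_j(z_j-\theta_j)^\top\Sigma_j^{-1}(z_j-\theta_j)$, which has law $(1+\delta)\chi^2_{qr}$. Both $\|F_U-Z\|_F^2$ and $\|Z-\Theta\|_F^2$ are at most $\omega$. If $\omega<b^2$, then $U$ is admissible, and by continuity some retained matrix is within distance one of $F_U$. Also $E[\omega1\{\omega\ge b^2\}]\le E\omega^2/b^2\le1$. Therefore

$$E\min_F\|F-\Theta\|_F^2\le E(\|F_U-\Theta\|_F+1)^2+1\le(1+\delta)^2A(U)+3/\delta .$$

Lemma 2 now gives (4). □

### B.2. Proof of Theorem 2.2

*Proof.* Write $A=A(U)$ and $\Lambda=d\ell/\delta$. By Proposition 2.1 and the choice of parameters,

$$\kappa A\ge dr,\qquad s\le C\Lambda,\qquad\tau^2\le Cq\Lambda,\qquad d/\gamma\le C\kappa q\Lambda^3. \tag{10}$$

*Step 1: the noise in $\Omega_t$.* Put $\bar M_t=\Theta\Phi_t^\top$ and

$$\bar\Omega_t=\gamma\Big(\rho I+\sum_{u=0}^{t-1}\bar M_u\bar M_u^\top\Big).$$

The matrix $\Phi_t$ is independent of $Z_t'$, and $\|\Phi_t\|_2\le1$. Given $\Phi_t$, the matrix $M_t-\bar M_t$ is therefore centered Gaussian with covariance at most $sI$. By Lemma 3(a) and Markov's inequality, the event

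$$\mathcal A=\Big\{\sum_{t=0}^T\|M_t-\bar M_t\|_2^2\le\rho,\quad\omega:=\|Z_0-\Theta\|_F^2\le sqr^2\Big\}$$

has probability at least $1-2/r$. On $\mathcal A$, for every $t$,

$$\bar\Omega_t\preceq3\Omega_t,\qquad\|P_U^\perp\Omega_tP_U^\perp\|_2\le2\gamma\rho=2\delta^2/\kappa. \tag{11}$$

Thus all conclusions of Lemma 4 hold on $\mathcal A$.

*Step 2: the determinant cannot double often.* Let $x$ be a unit vector. Since $u^2/(1+u)\ge u-1$ for $u\ge0$, we have $|\Phi_0Z_0^\top x|^2\ge|Z_0^\top x|^2-1$. It follows that

$$|\Theta^\top x|\le|\bar M_0^\top x|+1+2\sqrt\omega ,$$

and hence $\gamma\Theta\Theta^\top\preceq10(1+\omega)\bar\Omega_1$. The matrix $\bar\Omega_{T+1}-\bar\Omega_1$ has rank at most $d$ and is bounded by $\gamma T\Theta\Theta^\top$. Thus, on $\mathcal A$,

$$\frac{\det\bar\Omega_{T+1}}{\det\bar\Omega_1}\le\{1+10T(1+sqr^2)\}^d<2^{T/4}. \tag{12}$$

The last inequality holds for large $C_0$, because the logarithm of the expression in braces is at most $C(\ell+\log C_0)$.

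*Step 3: a large bias doubles the determinant.* Let $E_t$ denote expectation conditional on $Z_u,Z_u'$ for $u<t$. Define

$$b_{tj}=H_{tj}\theta_j,\qquad S_t=\sum_j\langle b_{tj},\psi(H_{tj}z_{tj})\rangle,\qquad\mu_t=E_tS_t,\qquad v_t=E_t\|\Psi_t\|_2^2 .$$

Call round $t$ *good* if $\mu_t<64s$ or $\mu_t^2<48dv_t/\gamma$. This is determined before round $t$.

Suppose the round is not good. By Lemmas 4 and 5, the conditional variance of $S_t$ is at most $2s\mu_t+\mu_t^2/32\le\mu_t^2/16$. The inequalities of Chebyshev and Markov show that, with conditional probability at least $1/2$,

$$S_t\ge\mu_t/2\qquad\text{and}\qquad\|\Psi_t\|_2^2\le4v_t. \tag{13}$$

The instruments were chosen so that

$$\operatorname{tr}(\Omega_t^{-1/2}\bar M_t)=S_t/\|\Psi_t\|_2 .$$

The matrix inside the trace has rank at most $d$. If $\mathcal A$ and (13) hold in a round that is not good, then (11) gives

$$\frac{\det\bar\Omega_{t+1}}{\det\bar\Omega_t}\ge1+\gamma\|\bar\Omega_t^{-1/2}\bar M_t\|_F^2\ge1+\frac{\gamma S_t^2}{3d\|\Psi_t\|_2^2}\ge2 .$$

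Each round is good or satisfies (13) with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $T/4$ rounds do so, except with probability at most $e^{-T/8}\le1/r$. Comparison with (12) shows that the event

$$\mathcal B=\mathcal A\cap\{\text{some round is good}\}$$

has probability at least $1-3/r$.

*Step 4: the bias in a good round.* Let $G_{tj}$ be the matrix of Lemma 4 for $\Omega_t$ and $\Sigma_j$. On $\mathcal A$,

$$\|\Omega_t^{1/2}H_{tj}^\top\|_2^2\le\|G_{tj}\|_2\le\min\{1,5a_j(U)\}.$$

Bounding $\|\Psi_t\|_2$ by the Frobenius norm gives $v_t\le5\tau^2A$. Lemma 3(b) and the last bound in Lemma 5 give

$$v_t\le16\mu_t+20sA+\tau^2\log q .$$

Insert these two estimates into the definition of a good round, and use (10). They give, respectively,

$$\mu_t\le Cq\Lambda^2\sqrt{\kappa A},\qquad\mu_t\le C\big(\kappa q\Lambda^3+\Lambda^2\sqrt{\kappa qA}\big).$$

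Applying the arithmetic–geometric mean inequality to the last term, we conclude that

$$\mu_t/\delta\le\delta A+C\delta^{-3}\Lambda^4q\min\{\kappa,\sqrt{\kappa A}\}. \tag{14}$$

*Step 5: the risk.* Condition on all $Z_u,Z_u'$. Suppose that $\mathcal B$ holds, and let $t$ be the first good round. Put $\xi_j=z_j^*-\theta_j$ and $\zeta_j=H_{tj}\xi_j$. The matrix approximated by $\hat\Theta_t$ is $\Theta+\Xi+W$, where $\Xi$ has columns $(I-H_{tj})\xi_j$ and $W$ has columns $\zeta_j-\psi(b_{tj}+\zeta_j)$.

A column of $W$ has norm at most $3\min\{|b_{tj}|,\tau\}$ if $|\zeta_j|\le\tau/2$, and at most $3|\zeta_j|$ otherwise. Since $|\zeta_j|^2$ is stochastically dominated by $2\chi_q^2$ and $s\ge\ell$,

$$E[|\zeta_j|^21\{|\zeta_j|>\tau/2\}]\le16\cdot2^{q/2}e^{-8sq}\le16/r .$$

Lemma 5 therefore gives $E\|W\|_F^2\le C(\mu_t+1)$. Lemmas 4 and 3(a), together with (10), give

$$E\|P_U\Xi\|_F^2\le(1+C\delta)A,\qquad d\,E\|P_U^\perp\Xi\|_2^2\le C\delta^2d(q+r)/\kappa\le C\delta^2(dq+A).$$

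The matrix $F=\Theta+P_U\Xi$ has rank at most $d$. The definition of $\hat\Theta_t$ implies $\|\hat\Theta_t-F\|_F^2\le2\langle\hat\Theta_t-F,P_U^\perp\Xi+W\rangle$. Consequently,

$$\|\hat\Theta_t-\Theta\|_F\le\|P_U\Xi\|_F+2\sqrt{2d}\,\|P_U^\perp\Xi\|_2+2\|W\|_F .$$

The conditional risk of $\hat\Theta_t$ is thus at most $(1+C\delta)A+C\delta^{-1}(\mu_t+dq)$, and (14) applies.

Outside $\mathcal B$, we use $\|\hat\Theta_1-\Theta\|_F\le2(\|Z^*-\Theta\|_F+\tau\sqrt r)$. Since $Z^*$ is independent of $\mathcal B$, this case contributes at most $C\tau^2$ to the expected squared error. By Lemma 2, the final selection costs a factor $1+\delta$ and a term $C\delta^{-1}s\log(2T)$. As $\min\{\kappa,\sqrt{\kappa A}\}\ge1$, all these terms are covered by (5). □

### B.3. Proof of Corollary 2.3

*Proof.* Divide (4) and (5) by $A_d$, and use $R_d\ge A_d\ge dr\sigma^2/\kappa$. For each fixed $\delta$, the remainders tend to zero under the respective hypotheses. Then let $\delta$ tend to zero slowly. □

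### B.4. Proof of Theorem 2.4

*Proof.* Take $D$ from Lemma 7, and put $p=1+D(N+1)$ and $d=D+1$. We write a column of $B$ as $(x,W)$, where $x\in\mathbb R$ and $W\in\mathbb R^{D\times(N+1)}$. In the hard instances, $x$ will be a pseudorandom sign, and $W$ will be a very small record of its computation.

*Step 1: linear forms that identify most columns on every subspace.* For $j\le m$, draw independent maps $\mathcal S_j$ as in Lemma 7. When the corresponding $h$ is onto, choose a representative $i(c)\in h^{-1}(c)$ for each $c\le k$. Let $V_j(W)$ be the matrix whose row $c$ is $\chi_{i(c)}$ times row $i(c)$ of $W$. Then $V_j(\mathcal S_jV)=V$. Define

$$\mathcal F_j(x,W)=\big(W-\mathcal S_jV_j(W),\ \mathcal E_j(x,V_j(W))\big),$$

omitting coordinates that vanish identically. The remaining coordinates are distinct linear forms. Each involves at most five variables, with coefficients in $\{\pm1,\pm1/2\}$. In particular, $\mathcal F_j$ has norm at most a polynomially bounded $K_2\ge1$.

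Fix $\mathcal U$ of dimension at most $D+1$, and suppose that the event of Lemma 7 holds for $\mathcal S_j$. Let $W\in\mathcal U$, $V=V_j(W)$ and $\epsilon=|\mathcal F_j(x,W)|$. By (9), $\Delta(V)\le2\epsilon+\|V\|_F/(2K)$. Lemma 6 then gives $|x|+\|V\|_F\le6K\epsilon$. Since $\|W\|_F\le\epsilon+\sqrt D\|V\|_F$, we obtain, with $K_1=7K\sqrt D$,

$$|x|+\|W\|_F\le K_1|\mathcal F_j(x,W)|\qquad(x\in\mathbb R,\ W\in\mathcal U).$$

The same inequality holds with $2K_1$ on every subspace whose orthogonal projection is within $1/(4K_1K_2)$ of $P_{\mathcal U}$ in spectral norm. The subspaces of dimension at most $D+1$ have a net of this mesh with at most $(12K_1K_2)^{p^2}$ members.

Put $m_0=2+\lceil p^2\log(12K_1K_2)\rceil$. For one member of the net and large $N$, the probability of at least $m_0$ failures among the $m$ maps is at most $(m2^{-N})^{m_0}\le e^{-m_0}$. A union bound allows us to fix the maps so that every $h$ is onto and the following holds. For every $\mathcal U$ of dimension at most $D+1$, all but at most $m_0$ indices $j\le m$ satisfy

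$$|x|+\|W\|_F\le2K_1|\mathcal F_j(x,W)|\qquad(x\in\mathbb R,\ W\in\mathcal U). \tag{15}$$

*Step 2: the model.* Put $\bar n=p+(6p)^5$ and $\nu=(\bar nmN)^{-1/2}$. The first $p$ rows of $X$ form the identity matrix, with the first row reading $x$. Below them, list once each linear form that occurs as a coordinate of

$$(x,W)\longmapsto\mathcal F_j(\nu x,W) \tag{16}$$

for some $j\le m$. Each such row has at most five nonzero entries, all in $\{\pm1,\pm1/2,\nu\}$. Hence $n\le\bar n$, whatever the value of $m$. Moreover, $q=p$ and $I\preceq X^\top X\preceq5\bar nI$.

For $j\le m$, set $\sigma_{ij}^2=1/\kappa$ if $i>p$ and row $i$ occurs in (16) for this $j$. Call these entries *precise*, and give the other entries of the column variance one. For $j>m$, set all variances equal to $1/\kappa$. The model does not depend on the key.

*Step 3: the minimax risk.* Every $d$-dimensional $U$ has the form $\Gamma^\top X\mathcal V$ for a $d$-dimensional subspace $\mathcal V\subset\mathbb R^p$, and

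$$a_j(U)=\operatorname{tr}\{(\mathcal V^\top X^\top D_j^{-1}X\mathcal V)^{-1}\mathcal V^\top X^\top X\mathcal V\}.$$

Let $\mathcal U$ be the projection of $\mathcal V$ onto the $W$ coordinates. If $j\le m$ satisfies (15), then

$$\mathcal V^\top X^\top D_j^{-1}X\mathcal V\succeq\frac{\kappa\nu^2}{4K_1^2}I,\qquad\text{so}\qquad a_j(U)\le\frac{20\bar ndK_1^2}{\kappa\nu^2}.$$

For the exceptional indices, $a_j(U)\le d$. For $j>m$, $a_j(U)=d/\kappa$. Therefore

$$A_d\le dm_0+20\bar n^2NdK_1^2\,\frac{m^2}\kappa+\frac{dr}\kappa .$$

Since $\sigma\le1$ and $\log(2\kappa qr)\le N$ for large $N$, Theorem 2.1 gives (6).

*Step 4: efficient estimators.* For a key $w$, let $B(w)$ have columns

$$\big(f_j(w),\ \nu\mathcal S_jV^{j,w}\big),\qquad j\le m,$$

and zero columns for $j>m$. Every row of $\mathcal S_jV^{j,w}$ is a multiple of $(w_0,\dots,w_N)$. Thus all columns of $B(w)$ lie in one subspace of dimension $D+1=d$.

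Consider column $j\le m$ of $XB(w)$. Its first entry is $f_j(w)$. By (8), its precise entries do not depend on $w$. Every other entry has absolute value at most $5\nu$ and is observed with variance one. Let $Y^0$ be generated like $Y$, but with the means of these other entries replaced by zero. For each $w$, the Kullback–Leibler divergence between the two laws is at most $25\nu^2\bar nm/2\le13/N$. Their total variation distance is therefore $o(1)$.

The law of $Y^0$ depends on $w$ only through the signs $f_1(w),\dots,f_m(w)$. Given any signs $u_1,\dots,u_m$ in their place, a circuit of polynomial size can sample the rounded entries of $Y^0$ to within total variation distance $o(1)$.

Now let $\check B$ be efficient, and consider the following test on $u_1,\dots,u_m$. It samples $Y^0$, computes $\check B$, chooses $j\le m$ uniformly, and accepts if $u_j\check B_{1j}\le0$.

If the signs are independent and uniform, the only information about $u_j$ is one observation from $N(u_j,1)$. The test then accepts with probability at least $P\{N(0,1)>1\}-o(1)$, and this normal probability exceeds $0.158$. By Assumption 1, the same lower bound holds for $u_j=f_j(w)$ with a random key. It continues to hold when $Y^0$ is replaced by $Y$.

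Each index $j$ with $f_j(w)\check B_{1j}\le0$ contributes at least one to $\|X\check B-XB(w)\|_F^2$, through the first row of $X$. The risk averaged over keys is therefore at least $(0.158-o(1))m$, which proves (7). □

### B.5. Proof of Corollary 2.5

*Proof.* (a) Proposition 2.1 gives $A(U)\le R_d$ and $R_d\ge\sigma^2\max\{1,r/\kappa\}$. Hence

$$\sigma\sqrt{\kappa A(U)}/R_d\le\min\{\sqrt\kappa,\ \kappa/\sqrt r\}.$$

For $\alpha\le2$, apply Theorem 2.2 with $\delta=1$. For $\alpha>2$, use $(y_1,\dots,y_r)$, whose risk is at most $qr\sigma^2\le qrR_d$.

(b) The claim is immediate for $\alpha\le1/2$. Otherwise, apply Theorem 2.4 with $r=N^b$, where $b>2c_1/\eta$ is an integer. If $\alpha\le1$, take $m=\lceil\sqrt r\rceil$; then $R_d\le CN^{c_1}r/\kappa$. If $\alpha>1$, take $m=\lfloor\min\{\sqrt\kappa,r\}\rfloor$; then $R_d\le3N^{c_1}$. In both cases, (7) gives a risk ratio of at least $r^{\beta(\alpha)}/(CN^{c_1})$, which exceeds $r^{\beta(\alpha)-\eta}$ for large $N$. □

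## References

[1] Barrington, D.A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38: 150–164.

[2] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In: *Proceedings of the 26th Conference on Learning Theory*.

[3] Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *The Annals of Statistics*, 39: 1282–1309.

[4] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I, pages 317–366. North-Holland, Amsterdam.

[5] Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *Journal of the American Statistical Association*, 66: 807–815.

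[6] Fuller, W.A. (1987). *Measurement Error Models*. Wiley, New York.

[7] Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32: 1149–1165.

[8] Giraud, C. (2011). Low rank multivariate regression. *Electronic Journal of Statistics*, 5: 775–799.

[9] Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

[10] Guo, W., Balakrishnan, N. and Bian, M. (2021). Reduced rank regression with matrix projections for high-dimensional multivariate linear regression model. *Electronic Journal of Statistics*, 15: 4167–4191.

[11] Guruswami, V. and Xing, C. (2013). List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. In: *Proceedings of the 45th ACM Symposium on Theory of Computing*.

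[12] Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41: 67–95.

[13] Kukush, A. and Van Huffel, S. (2004). Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model AX = B. *Metrika*, 59: 75–97.

[14] Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10: 154–166.

[15] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

[16] Leeb, W. and Romanov, E. (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Transactions on Information Theory*, 67: 3009–3037.

[17] Naor, M. and Reingold, O. (2004). Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51: 231–262.

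[18] Nemirovski, A. (2000). Topics in non-parametric statistics. In: *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer, Berlin.

[19] Razenshteyn, I., Song, Z. and Woodruff, D.P. (2016). Weighted low rank approximations with provable guarantees. In: *Proceedings of the 48th ACM Symposium on Theory of Computing*.

[20] Reinsel, G.C. and Velu, R.P. (1998). *Multivariate Reduced-Rank Regression: Theory and Applications*. Springer, New York.

[21] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81: 73–205.

[22] Tropp, J.A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8: 1–230.

[23] Zhang, A.R., Cai, T.T. and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *The Annals of Statistics*, 50: 53–80.

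[24] Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods. In: *Advances in Neural Information Processing Systems 37*.

[25] Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: *Proceedings of the 27th Conference on Learning Theory*.
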